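# The price of an unknown covariate distribution in treatment assignment under capacity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sunada and Izumi (2025) write treatment assignment under capacity constraints as an optimal transport problem and study regret on the root-$n$ scale. Their planner knows the covariate distribution. We determine what is lost when she has only $m$ draws from it. The loss is welfare regret plus the imbalance between demand and capacity. For every continuous, non-additive utility on compact spaces, the minimax loss has the order of a modulus of continuity of the transport value. This holds up to constants for $L^2$ imbalance, and up to a factor $\sqrt{\log m}$ for total variation. With finitely many treatments the rate is $m^{-1/2}$. With a $d$-dimensional treatment, a bounded capacity density, and a $C^2$ utility with a nonsingular covariate–treatment interaction, it is $m^{-2/(d+4)}$. Uniform root-$n$ regret then requires $m\gtrsim n^{1+d/4}$. With $d$ covariates and an everywhere nonsingular interaction, two derivatives of the covariate density do not improve this rate, and no finite number restores $m^{-1/2}$.

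## 1. Introduction

A planner with a fixed stock of doses, appointment times or subsidies often announces an assignment policy before she sees who will apply. Whether the policy fits the stock depends on the applicants' covariate distribution. Sunada and Izumi (2025) observe that the policies that fit are exactly the couplings of this distribution with the distribution of capacity. Their formulation removes the constraint and allows continuous treatments. If the utility is estimated uniformly at rate $n^{-1/2}$, the regret is $O(n^{-1/2})$, whatever the treatment space.

All of this requires the covariate distribution to be known. In their application, the sample distribution stands in for it. This paper asks how far the root-$n$ theory extends when that distribution must be learned from $m$ draws. The planner can then no longer be sure of choosing a coupling, so we charge her for the imbalance between demand and capacity. When treatment is strictly better than being turned away, our total variation loss is equivalent to ordinary regret under random rationing.

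Our main result applies to every continuous utility on compact spaces and every capacity distribution. Let an adversary choose the covariate distribution and lower the utility by a function of root-mean-square size $m^{-1/2}$. The largest resulting fall in optimal welfare is a modulus of continuity. Up to universal constants and an additive $m^{-1/2}$, no rule has a smaller worst-case loss than this modulus. An explicit randomized rule attains it for $L^2$ imbalance. Another comes within a factor $\sqrt{\log m}$ for total variation.

Evaluating the modulus gives the following rates for both losses, without logarithms.

| Treatments and utility | Minimax loss |
|---|---|
| Finitely many treatments, non-additive utility | $m^{-1/2}$ |
| $t\in[0,1]^d$, bounded capacity density, utility Lipschitz and semiconvex in $t$, with a nonsingular interaction somewhere | $m^{-2/(d+4)}$ |
| $t\in[0,1]^d$, worst case over capacities and over utilities Lipschitz in $t$ | $m^{-1/(d+2)}$ |

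For discrete treatments, then, the root-$n$ scale survives with $m=n$. In the second row it fails, even with a scalar dose and known treatment effects. That row covers both the mean and the robust utility of Sunada and Izumi's Tobit model with a continuous dose (Example 4.1).

### 1.1. Related literature

We use the regret criterion of Manski (2004) and Hirano and Porter (2009). For binary treatments, Bhattacharya and Dupas (2012) study plug-in rules under a capacity constraint. Kitagawa and Tetenov (2018) handle an unknown covariate distribution by random rationing and obtain root-$n$ regret. We take the rationing model from them. Sun (2021) shows that efficiency and feasibility can conflict when a budget is estimated, and proposes penalizing violations. Hsu et al. (2016) and Teng and Wang (2026) study prices learned from samples for finitely many goods. These papers do not cover a continuum of capacity constraints.

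In statistical optimal transport, Hütter and Rigollet (2021) estimate smooth transport maps. The closest work is Nietert and Goldfeld (2025), who evaluate a Markov kernel by an optimality gap plus a Wasserstein feasibility gap. For the cost $|x-t|^p$ in $\mathbb R^d$, with both marginals sampled, they obtain an upper bound $\tilde O(m^{-1/(d+2p)})$ and a lower bound of order $m^{-1/\max(d,2p)}$. Their lower bound comes from estimating the target, which is known here. For $p=1$, their rounding estimator already has the exponent in our last row. Our feasibility criterion is stricter, so we do not close their gap. To our knowledge, the lower bounds below and the characterization for arbitrary utilities are new.

Several tools are borrowed. Describing minimax risk by a modulus goes back to Donoho and Liu (1991). Our rules combine quadratically regularized transport (Blondel et al., 2018), stochastic dual updates (Genevay et al., 2016) and adaptive step sizes (Duchi et al., 2011). To evaluate the modulus we use the Minty coordinates of McCann et al. (2012), as applied to regularized transport by Carlier et al. (2023) and Eckstein and Nutz (2024).

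### 1.2. Structure of the paper

Section 2 sets up the problem. Section 3 characterizes the minimax loss, Section 4 computes rates, and Section 5 concludes. The appendices contain the proofs.

### 1.3. Notation

All functions and measures are Borel. We write $y_+=\max(y,0)$ and $y\wedge z=\min(y,z)$. For a signed measure $\nu$, $\|\nu\|_1$ is the total mass of $|\nu|$. The relation $\asymp$ means equality up to factors independent of $m$. Constants $C$ may change from line to line.

## 2. Setting

### 2.1. The planner's preferences

Giving treatment $t\in\mathcal T$ to a person with covariates $x\in\mathcal X$ yields utility $w(\theta,x,t)$. We suppress the parameter $\theta$ when it is fixed, and maintain the following throughout.

**Assumption 2.1.** $\mathcal X$ and $\mathcal T$ are compact metric spaces, and $w:\mathcal X\times\mathcal T\to[0,1]$ is continuous.

Capacity is a known probability measure $q$ on $\mathcal T$. Covariates have an unknown distribution $F$. We call $w$ *additive* if $w(x,\cdot)-w(x',\cdot)$ is $q$-a.s. constant for all $x,x'$. In that case a lottery that ignores covariates is optimal.

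### 2.2. The planner's problem

Let $\mathcal M(F)$ be the set of couplings of $F$ and $q$. For bounded $g$, put
$$V(g,F)=\sup_{\mu\in\mathcal M(F)}\int g\,d\mu,\qquad W^*(F)=V(w,F).$$
A *policy* is a Markov kernel $\delta(dt|x)$. Its welfare is $W(\delta,F)=\iint w\,\delta(dt|x)F(dx)$, and its *demand* is $\delta F=\int\delta(\cdot|x)F(dx)$. We measure imbalance in two ways:
$$I_1(\delta,F)=\|\delta F-q\|_1,\qquad I_2(\delta,F)=\Big\|\frac{d(\delta F)}{dq}-1\Big\|_{L^2(q)}.$$
We set $I_2=\infty$ if the density does not exist, so that $I_1\le I_2$. The loss is
$$L_p(\delta,F)=W^*(F)-W(\delta,F)+I_p(\delta,F),\qquad p=1,2.$$
If $\delta F=q$, this is the regret of Sunada and Izumi.

To interpret $L_1$, let $\rho$ be the density of the $q$-absolutely continuous part of $\delta F$. Under *random rationing*, a person sent to $t$ is served with probability $1/\max\{1,\rho(t)\}$. The singular part of demand is not served, and unserved people receive utility zero. Let $\mu^s$ be the joint measure of covariates and treatments among those served.

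**Proposition 2.1.** *We have $L_p\ge I_p/2$. If $w\ge b>0$, then*
$$\frac{b}{b+2}\,L_1(\delta,F)\le W^*(F)-\int w\,d\mu^s\le L_1(\delta,F).$$

*Proof.* See Appendix A.1. □

### 2.3. The data generating process

The planner observes $X_1,\dots,X_m$ i.i.d. from $F$. She may also observe an independent training sample $Z^n$ whose law depends only on $\theta$. From $Z^n$ she forms a continuous estimate $\hat w$ with values in $[0,1]$, such as the plug-in utility or the posterior mean utility. A *rule* is a measurable, possibly randomized, map from the data to a policy. The policy is not revised once the population arrives.

## 3. Optimal decisions

### 3.1. Decision theoretic framework and rules

For known $w$, the minimax loss is
$$R_p(m)=\inf_{\hat\delta}\sup_F\mathbb E\,L_p(\hat\delta,F).$$
Clearly $R_1\le R_2$. At a fixed $\theta$, the sample $Z^n$ is only a source of randomization. Lower bounds on $R_p$ therefore also hold when $\theta$ is unknown, for every $n$.

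For bounded $h\ge0$ on $\mathcal X\times\mathcal T$, define
$$\Delta(h,F)=V(w,F)-V(w-h,F),$$
$$N_1(h,F)^2=\sup_t\int h(x,t)^2F(dx),\qquad N_2(h,F)^2=\iint h^2\,dF\,dq.$$
The *moduli* of the problem are
$$\omega_p(\varepsilon)=\sup\{\Delta(h,F):N_p(h,F)\le\varepsilon\},\qquad p=1,2,$$
where the supremum is over both $F$ and $h$. They are large when near-optimal welfare requires drawing each treatment's recipients from a small part of the population.

Our rules adjust a price for each treatment. Start from $v_1=0$. At step $i$, given prices $v_i(t)$, weights $A_i(t)>0$ and a constant $\kappa$, define a policy by its $q$-density
$$\delta_i(t|x)=\frac{A_i(t)}{\kappa}\big(\hat w(x,t)-v_i(t)-u_i(x)\big)_+ .$$
Here $u_i(x)$ is the unique number that makes the density integrate to one. Then set
$$g_i(t)=\delta_i(t|X_i),\qquad v_{i+1}=\Pi\Big(v_i+\frac{g_i-1}{A_i}\Big).$$
The output is $\hat\delta=m^{-1}\sum_{i=1}^m\delta_i$. There are two versions.

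- The *fixed-weight rule* with parameter $a>0$ has $\kappa=2$ and $A_i\equiv ma$. The map $\Pi$ projects onto the unit ball of $L^2(q)$.
- The *adaptive rule* has $\kappa=6$, $A_1\equiv2\sqrt m$ and $A_{i+1}=A_i+g_i^2/A_i$. The map $\Pi$ truncates pointwise to $[-1,1]$.

Each $\delta_i(\cdot|x)$ maximizes estimated utility net of prices and a quadratic penalty. Sunada and Izumi use a penalty to break ties and send it to zero. Ours stays positive, because spreading out assignments stabilizes demand.

### 3.2. An optimality result

**Theorem 3.1.** *For every $m\ge1$ and $p\in\{1,2\}$,*
$$\omega_p(m^{-1/2})\le 21000\,R_p(m)+188\,m^{-1/2}.$$
*If $w$ is not additive, then $R_p(m)\ge c\,\omega_p(m^{-1/2})$, with $c>0$ depending only on $(w,q)$.*

*Proof.* See Appendix A. □

**Theorem 3.2.** *Let $e_n=\mathbb E\|\hat w-w\|_\infty$.*

*(i) If $a\ge\omega_2(m^{-1/2})$, the fixed-weight rule satisfies $\sup_F\mathbb E L_2\le2a+2e_n$.*

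*(ii) If $m\ge2$, the adaptive rule satisfies $\sup_F\mathbb E L_1\le C\omega_1\big(\sqrt{(\log m)/m}\big)+2e_n$, with $C$ universal.*

*Proof.* See Appendix B. □

Since $\omega_p(\lambda\varepsilon)\le\lambda\omega_p(\varepsilon)$ for $\lambda\ge1$, every non-additive utility satisfies, for $m\ge2$,
$$R_2(m)\asymp\omega_2(m^{-1/2}),\qquad c\,\omega_1(m^{-1/2})\le R_1(m)\le C\sqrt{\log m}\;\omega_1(m^{-1/2}).$$

The lower bound uses no smoothness. We perturb $F$ by a Dirichlet random measure. We then show that, for each treatment and with probability at least $3/4$, a rule with small imbalance makes little use of the pairs on which $h$ is large. This controls three quarters of the capacity. The remaining quarter is a rescaled instance of the same problem, and its cost is absorbed into the modulus.

**Remark 3.3.** The average optimality theorem of Sunada and Izumi assumes a welfare gap between the optimal couplings and all others (their Assumption 3.6). Since couplings can be mixed, this holds only when all couplings tie at the reference parameter. We do not impose it, and our bounds do not contradict that theorem. Our benchmark is the regret bound $2e_n$ that their plug-in and Bayesian rules satisfy for every utility when $F$ is known.

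## 4. Rates of convergence

### 4.1. Discrete and continuous treatments

The next two assumptions take $\mathcal T=[0,1]^d$.

**Assumption 4.1.** For some $\Lambda$ and every $x$: (i) $w(x,\cdot)$ is $\Lambda$-Lipschitz; (ii) $t\mapsto w(x,t)+\Lambda|t|^2/2$ is convex.

Both parts hold for $C^2$ utilities and are preserved by finite maxima and by mixtures.

**Assumption 4.2.** The measure $q$ has a bounded Lebesgue density. There are closed $d$-dimensional cubes $U_X\subset\mathcal X$ and $U_T\subset\mathcal T$, with $q(U_T)>0$, such that $w$ is $C^2$ on $U_X\times U_T$ and the $d\times d$ matrix $\nabla^2_{xt}w$ is nonsingular there.

The cube $U_X$ may be obtained by varying $d$ covariates and fixing the others.

**Example 4.1.** Take the Tobit mean used by Sunada and Izumi, with a dose $t\in[0,1]$ and uniform $q$:
$$w=\sigma G\big((x^\top\beta+\alpha t)/\sigma\big),\qquad G(z)=z\Phi(z)+\phi(z).$$
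Suppose that $\alpha$ and the coefficient on some continuous covariate are nonzero. Since $G''=\phi>0$, both assumptions hold with $d=1$ after rescaling $w$. They also hold for the robust utility $\lambda w+(1-\lambda)(w-r)_+$, with $\lambda\in[0,1]$, provided $w>r$ somewhere. ■

**Theorem 4.2.**

*(i) If $\mathcal T$ has $K$ points, then $R_2(m)\le2\sqrt{K/m}$. If also $w$ is not additive, then $R_1(m)\asymp R_2(m)\asymp m^{-1/2}$.*

*(ii) Under Assumption 4.1, $R_2(m)\le C_{d,\Lambda}\,m^{-2/(d+4)}$. Under Assumption 4.2, $R_1(m)\ge c\,m^{-2/(d+4)}$, with $c>0$ depending on $(w,q)$.*

*(iii) Under Assumption 4.1(i) alone, $R_2(m)\le C_{d,\Lambda}\,m^{-1/(d+2)}$. If $\mathcal X=[0,1]^d$, $q$ is uniform and $w=1-|x-t|/(2\sqrt d)$, then $R_1(m)\ge c_d\,m^{-1/(d+2)}$.*

*Proof.* See Appendix C. □

The upper bounds do not depend on the number of covariates. The lower bound in (ii) holds for each utility satisfying Assumption 4.2. In Example 4.1 the rate is $m^{-2/5}$.

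**Corollary 4.3.** *Suppose Assumption 4.1 holds for all $\theta$ with a common $\Lambda$, Assumption 4.2 holds for some $\theta$, and $\sup_\theta e_n=O(n^{-1/2})$. Let $m=m(n)$ and $p\in\{1,2\}$. Rules with $\sup_{\theta,F}\mathbb E L_p=O(n^{-1/2})$ exist if and only if $\liminf_n m/n^{1+d/4}>0$.*

*Proof.* See Appendix C. □

### 4.2. Smooth covariate distributions

One might attribute the slow rate to irregular distributions, or to letting $F$ vary with $m$. The next result rules out both explanations. Let $\mathcal F_s$ be the set of strictly positive densities in the Hölder space $C^s([0,1]^d)$, with the topology of its norm. This is a Baire space.

**Theorem 4.4.** *Let $\mathcal X=\mathcal T=[0,1]^d$, and let Assumption 4.2 hold with $U_X=\mathcal X$ and $U_T=\mathcal T$. Fix $s>0$ and put $\bar s=\max(s,2)$. For every nonempty open ball $\mathcal B$ in $\mathcal F_s$,*
$$\inf_{\hat\delta}\sup_{F\in\mathcal B}\mathbb E L_1(\hat\delta,F)\asymp m^{-\bar s/(2\bar s+d)}.$$
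*Moreover, for every sequence of rules and every $\gamma>\bar s/(2\bar s+d)$, the set of fixed $F\in\mathcal F_s$ at which $\mathbb E L_1=O(m^{-\gamma})$ is meagre. This includes $\gamma=1/2$.*

*Proof.* See Appendix D. □

Up to two derivatives, the rate is the same as with no information about $F$. Beyond two, it is the rate of estimating the whole density.

## 5. Conclusion

The cost of learning the covariate distribution is governed by the sensitivity of the transport value to small changes in utility. That cost is of order $m^{-1/2}$ for finitely many treatments and a non-additive utility. It is polynomially larger for continuous treatments satisfying Assumption 4.2.

The results concern policies fixed in advance, with no later substitution between treatments. We do not know whether the factor $\sqrt{\log m}$ in the general bounds on $R_1$ is ever needed.

## Appendix A. Proof of Theorem 3.1

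Throughout the appendices, $\varepsilon=m^{-1/2}$.

### A.1. Preliminaries

**Lemma A.1.** *The measure $\mu^s$ has mass $1-I_1/2$ and is dominated by a coupling in $\mathcal M(F)$. Consequently*
$$W^*(F)\ge\int w\,d\mu^s\ge W(\delta,F)-I_1(\delta,F)/2.$$

*Proof.* The first marginal of $\mu^s$ is at most $F$. The second is $(\rho\wedge1)q$, of mass $1-I_1/2$. If $I_1>0$, add the product of the two leftover marginals divided by $I_1/2$. This gives a coupling. The inequalities follow from $0\le w\le1$. □

*Proof of Proposition 2.1.* The lemma gives $L_p\ge I_p-I_1/2\ge I_p/2$, as well as the upper bound on the rationing regret. That regret is at least $W^*(F)-W(\delta,F)$. It is also at least $bI_1/2$, since the added mass earns at least $b$ per unit. Combining these two bounds gives the lower bound. □

**Lemma A.2.** *(i) $\varepsilon\le\omega_1(\varepsilon)\le\omega_2(\varepsilon)\le1+\varepsilon$, and $\omega_p(\lambda\varepsilon)\le\lambda\omega_p(\varepsilon)$ for $\lambda\ge1$. These hold for every $\varepsilon>0$.*

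*(ii) Restricting the supremum defining $\omega_p(\varepsilon)$ to finitely supported $F$ and to $h\le1$ lowers it by at most $\varepsilon$.*

*Proof.* (i) For the first chain, use constant $h$, the inequality $N_2\le N_1$, and the product coupling. The scaling bound holds because $h\mapsto\Delta(h,F)$ is concave and vanishes at zero.

(ii) Take $\mu\in\mathcal M(F)$. Its restriction to $\{h>1\}$ has some mass $\eta$ and marginals $fF$ and $gq$, with $0\le f,g\le1$. If $\eta>0$, replace this restriction by $(fF\otimes gq)/\eta$. The removed part contributed at most zero to $\int(w-h\wedge1)\,d\mu$. The new part has density of $L^2(F\otimes q)$ norm at most one, so it contributes at least $-\varepsilon$ to the integral of $w-h$. Hence $\Delta(h,F)\le\Delta(h\wedge1,F)+\varepsilon$.

Next, partition $\mathcal X$ into finitely many cells on which $w(\cdot,t)$ varies by at most $\gamma$, uniformly in $t$. Let $F^\circ$ put each cell's mass at one of its points, and let $h^\circ(\cdot,t)$ be the $F$-average of $h(\cdot,t)$ on the cell. Jensen's inequality gives $N_p(h^\circ,F^\circ)\le N_p(h,F)$.

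Projecting couplings onto the cells gives $V(w,F)\le V(w,F^\circ)+\gamma$. Lifting them according to $F$ within each cell gives $V(w-h,F)\ge V(w-h^\circ,F^\circ)-\gamma$. Let $\gamma\downarrow0$. □

For finitely supported $F$, we write $F_x$ for its positive masses and sum over its support.

**Lemma A.3.** *If $F$ has finite support and $D\sim\mathrm{Dirichlet}(mF)$, then $\mathbb E W^*(D)\ge W^*(F)-\omega_1(\varepsilon)$.*

*Proof.* Couplings in $\mathcal M(F)$ have densities $g_x(t)\le1/F_x$ with respect to $F\otimes q$. These form a convex, weakly compact subset of $L^2(F\otimes q)$. By the minimax theorem (Sion, 1958), a single coupling $\mu$ satisfies
$$\int(w-k)\,d\mu\ge W^*(F)-\omega_1(\varepsilon)\quad\text{whenever }0\le k\le1,\ N_1(k,F)\le\varepsilon.\tag{A.1}$$
Let $g$ be its density. For each $t$, set
$$\lambda=\inf\Big\{l>0:\sum_xF_x\big((g_x/l)\wedge1\big)^2\le\varepsilon^2\Big\},\qquad k_x=(g_x/\lambda)\wedge1,$$
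with $k_x=\mathbf 1\{g_x>0\}$ if $\lambda=0$. Then $\sum F_xk_x^2\le\varepsilon^2$, with equality if $\lambda>0$. Also
$$g=\lambda k+(g-\lambda)_+,\qquad gk=\lambda k^2+(g-\lambda)_+.$$
Since $\operatorname{Var}(\sum D_xk_x)\le\sum F_xk_x^2/(m+1)$,
$$\mathbb E\Big|\sum(D_x-F_x)g_x\Big|\le\lambda\sum F_xk_x^2+2\sum F_x(g_x-\lambda)_+\le2\sum F_xg_xk_x.$$
View $g$ as a policy. Integrating over $t$ gives $\mathbb E I_1(g,D)/2\le\int k\,d\mu$, while $\mathbb E W(g,D)=\int w\,d\mu$. Lemma A.1 and (A.1) finish the proof. □

**Lemma A.4.** *Let $D\sim\mathrm{Dirichlet}(\alpha)$ and $|\alpha|=\sum\alpha_x$. Let $g_x\ge0$, $k_x\in[0,1]$ and $\bar g=\sum\alpha_xg_x/|\alpha|$. If $\sum\alpha_xk_x^2\le8$, then*
$$\sum\alpha_xg_xk_x\le2e^4|\alpha|\;\mathbb E\Big|\sum D_xg_x-\bar g\Big|+2\bar g\sqrt{8|\alpha|}.$$

*Proof.* Write $D=\xi/\sum\xi_x$ with independent $\xi_x\sim\mathrm{Gamma}(\alpha_x,1)$. The sum $\sum\xi_x$ is independent of $D$. Hence $Z=\sum\xi_x(g_x-\bar g)$ satisfies $\mathbb E|Z|=|\alpha|\,\mathbb E|\sum D_xg_x-\bar g|$.

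For $\Psi=\exp(\mathrm i\sum k_x\xi_x)$, the gamma characteristic function gives
$$\mathbb E[Z\Psi]=\mathbb E[\Psi]\sum_x\frac{\alpha_x(g_x-\bar g)}{1-\mathrm ik_x},\qquad|\mathbb E\Psi|=\prod_x(1+k_x^2)^{-\alpha_x/2}\ge e^{-4}.$$
Taking the imaginary part of the sum,
$$e^4\,\mathbb E|Z|\ge\sum_x\frac{\alpha_x(g_x-\bar g)k_x}{1+k_x^2}\ge\frac12\sum\alpha_xg_xk_x-\bar g\sum\alpha_xk_x.$$
Finally, $\sum\alpha_xk_x\le\sqrt{8|\alpha|}$ by Cauchy–Schwarz. □

### A.2. Proof

Fix a rule with worst-case loss $r<\infty$, and write $\delta$ for its output. Fix a finitely supported $F$ and $0\le h\le1$ with $N_p(h,F)\le\varepsilon$. Put $\omega=\omega_p(\varepsilon)$.

*Step 1: the prior.* Draw $D\sim\mathrm{Dirichlet}(mF)$, and let the true distribution be $F'=\frac34F+\frac14D$. Mixing couplings shows that $W^*$ is concave, so Lemma A.3 gives $\mathbb E W^*(F')\ge W^*(F)-\omega/4$. Together with Proposition 2.1, this yields
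$$\mathbb E\big[W(\delta,F')-I_1(\delta,F')\big]\ge W^*(F)-\frac\omega4-r,\qquad\mathbb E I_p(\delta,F')\le2r.\tag{A.2}$$

Generate each observation from $D$ with probability $1/4$, and from $F$ otherwise. Let $\mathcal G$ be generated by the observations, their component labels and the rule's randomization. Given $\mathcal G$, $D$ is Dirichlet with parameter $\alpha$, where $\alpha_x-mF_x$ counts the draws from $D$ at $x$. With $\bar F=\mathbb E[F'|\mathcal G]=\frac34F+\frac14\alpha/|\alpha|$, we have
$$m\le|\alpha|\le2m,\qquad\mathbb E\alpha_x\le2mF_x,\qquad\bar F_x\le\alpha_x/m,\qquad\mathbb E\bar F=F.$$

*Step 2: one treatment at a time.* Let $g_x(t)$ be a jointly measurable density of the $q$-absolutely continuous part of $\delta(\cdot|x)$. Define
$$\rho=\sum F'_xg_x,\qquad\bar\rho=\sum\bar F_xg_x,\qquad Y(t)=\mathbb E\big[|\rho(t)-1|\,\big|\,\mathcal G\big].$$
Let $\sigma(t)=\max\{1,\|h(\cdot,t)\|_{L^2(F)}/\varepsilon\}$ and $k=h/\sigma$. If $p=1$, then $\sigma\equiv1$. If $p=2$, then $\|\sigma\|_{L^2(q)}\le\sqrt2$. In both cases, by (A.2),
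$$\mathbb E\int\sigma Y\,dq\le3r,\qquad\int\sigma\,dq\le\sqrt2.\tag{A.3}$$

By Markov's inequality, the event $G_t=\{\sum_x\alpha_xk(x,t)^2\le8\}$ has probability at least $3/4$. On this event apply Lemma A.4 conditionally on $\mathcal G$. Here $\sum D_xg_x-\bar g=4(\rho-\bar\rho)$, whose conditional mean absolute value is at most $8Y$. Also $\bar g\le4\bar\rho$. Dividing by $m$, we obtain
$$\sum_x\bar F_xg_x(t)h(x,t)\le32\,\sigma(t)\big(e^4Y(t)+\varepsilon\bar\rho(t)\big)\quad\text{on }G_t.\tag{A.4}$$

*Step 3: three quarters of the capacity.* Let $\hat\mu\in\mathcal M(\bar F)$ be the coupling that Lemma A.1 constructs from $(\delta,\bar F)$. It consists of the part $\bar F_xg_x(t)\,q(dt)/\max\{1,\bar\rho(t)\}$ and an added part of mass $\tau=I_1(\delta,\bar F)/2$. By convexity, $2\mathbb E\tau\le\mathbb E I_1(\delta,F')$. Define the nonrandom measures
$$\mu=\mathbb E\hat\mu\in\mathcal M(F),\qquad\mu'(dx,dt)=\mathbb E\Big[\frac{3\,\mathbf 1_{G_t}}{4\,\mathbb P(G_t)}\,\hat\mu(dx,dt)\Big].$$
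Then $\mu'\le\mu$, and the second marginal of $\mu'$ is exactly $\frac34q$. By Lemma A.1, (A.3) and (A.4),
$$\int w\,d\mu\ge\mathbb E W(\delta,F')-\mathbb E\tau,\qquad\int h\,d\mu'\le\mathbb E\tau+96e^4r+46\varepsilon.$$
With (A.2), this gives
$$\int w\,d\mu-\int h\,d\mu'\ge W^*(F)-\frac\omega4-(1+96e^4)r-46\varepsilon.\tag{A.5}$$

*Step 4: the remaining quarter.* The measure $\nu=4(\mu-\mu')$ couples $q$ with some probability $H\le4F$. Thus $N_p(h,H)\le2\varepsilon$, and Lemma A.2(i) gives
$$V(w-h,H)\ge V(w,H)-2\omega\ge\int w\,d\nu-2\omega.$$
For every $\nu'\in\mathcal M(H)$, the measure $\mu'+\nu'/4$ belongs to $\mathcal M(F)$. Therefore
$$V(w-h,F)\ge\int w\,d\mu-\int h\,d\mu'-\frac\omega2.$$
Combine this with (A.5), take the supremum over $(F,h)$, and apply Lemma A.2(ii):
$$\omega\le\tfrac34\omega+(1+96e^4)r+47\varepsilon.$$
Since $4(1+96e^4)<21000$, the first assertion follows.

*Step 5: non-additive utilities.* Choose $x_1,x_2$ such that $w(x_1,\cdot)-w(x_2,\cdot)$ is not $q$-a.s. constant, and let $\varphi$ be this difference centered under $q$. Let $F_z$ put masses $\frac12\pm z$ on the two points. The policy with densities $1\pm\varphi/2$ shows that
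$$\gamma:=W^*(F_0)-\iint w\,dF_0\,dq>0.$$

For any policy, let $y=\|\delta(\cdot|x_1)-\delta(\cdot|x_2)\|_1$. Comparing it with the constant policy $\delta F_0$ gives $L_1(\delta,F_0)\ge\gamma-y/4$. Also $I_1(\delta,F_0)+I_1(\delta,F_z)\ge zy$. Hence, for $0\le z\le1/2$,
$$L_1(\delta,F_0)+L_1(\delta,F_z)\ge\max\{\gamma-y/4,\ zy/2\}\ge z\gamma.$$
Take $z=\varepsilon/4$. By Pinsker's inequality, the two sample laws have total variation distance at most $1/2$. Integrating against their minimum gives $R_1(m)\ge\gamma\varepsilon/16$. This absorbs the additive term in the first assertion. □

## Appendix B. Proof of Theorem 3.2

We use the gradient descent inequality of Zinkevich (2003). Its application to martingales follows Rakhlin and Sridharan (2017).

**Lemma B.1.** *Let $y_1,\dots,y_m$ lie in a Hilbert space, and let $0<A_1\le\dots\le A_m$. Put $v_1=0$, and let $v_{i+1}$ be the projection of $v_i+y_i/A_i$ onto the unit ball. Then*
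$$\Big\|\sum y_i\Big\|\le\sum\langle v_i,y_i\rangle+\frac{A_1}2+2(A_m-A_1)+\sum\frac{\|y_i\|^2}{2A_i}.$$
*If the $y_i$ are bounded martingale differences and the $A_i$ are predictable, the first sum on the right has mean zero.*

*Proof.* For $\|v\|\le1$, nonexpansiveness of the projection gives
$$\langle v-v_i,y_i\rangle\le\frac{A_i}2\big(\|v_i-v\|^2-\|v_{i+1}-v\|^2\big)+\frac{\|y_i\|^2}{2A_i}.$$
Sum by parts, use $\|v_1-v\|\le1$ and $\|v_i-v\|\le2$, and maximize over $v$. The last claim holds because $v_i$ is then predictable. □

Fix $F$ and condition on $Z^n$, so that $\hat w$ is fixed. Let $\eta=\|\hat w-w\|_\infty$. By induction, all functions in either rule are bounded by nonrandom constants. Define
$$h_i=\frac{\kappa\delta_i}{A_i},\qquad\bar h=\frac1m\sum\mathbb Eh_i,$$
$$z(t)=\frac1m\mathbb E\sum\frac{g_i(t)^2}{A_i(t)},\qquad\bar z=\int z\,dq,\qquad P=\frac1m\mathbb E\sum\int v_i(g_i-1)\,dq.$$

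We have $\hat w-h_i\le u_i+v_i$, with equality where $\delta_i>0$. Since $X_i$ is independent of $(\delta_i,v_i,A_i)$, the equality gives
$$\mathbb E\iint\hat w\,d\hat\delta\,dF=\frac1m\sum\mathbb E\Big[\int u_i\,dF+\int v_i\,dq\Big]+P+\kappa\bar z.$$
By the inequality, the first term on the right is at least $V(\hat w-\bar h,F)$. Hence
$$W^*(F)-\mathbb EW(\hat\delta,F)\le\Delta(\bar h,F)-P-\kappa\bar z+2\eta.\tag{B.1}$$
Jensen's inequality gives
$$\int\bar h(x,t)^2F(dx)\le\frac{\kappa^2}m\,\mathbb E\sum\frac{g_i(t)^2}{A_i(t)^2}.\tag{B.2}$$
Finally, the demand of $\hat\delta$ has density $m^{-1}\sum\rho_i$, where $\rho_i=\mathbb E[g_i|X_1,\dots,X_{i-1}]$.

*(i)* Apply Lemma B.1 in $L^2(q)$, first to $g_i-1$ and then to the martingale differences $\rho_i-g_i$. In both cases $\mathbb E\|y_i\|^2\le\mathbb E\|g_i\|^2$. Adding the two bounds gives $\mathbb EI_2\le P+a+\bar z$. By (B.1),
$$\mathbb EL_2\le\Delta(\bar h,F)+a-\bar z+2\eta.$$
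By (B.2), $N_2(\bar h,F)\le2\varepsilon\sqrt{\bar z/a}\le\varepsilon(1+\bar z/a)$. Lemma A.2(i) and $a\ge\omega_2(\varepsilon)$ now give $\Delta(\bar h,F)\le a+\bar z$. Thus $\mathbb EL_2\le2a+2\eta$.

*(ii)* Apply Lemma B.1 to the same two sequences, now in $\mathbb R$ for each $t$. Use $A_m-A_1\le\sum g_i^2/A_i$ and $(g_i-1)^2\le g_i^2+1$. Since $A_i$ is predictable, we also have $\mathbb E[(\rho_i-g_i)^2/A_i]\le\mathbb E[g_i^2/A_i]$. Integrating over $t$ gives
$$\mathbb EI_1\le P+5\bar z+\frac{A_1}m+\frac1{2A_1}\le P+5\bar z+3\varepsilon.$$
By (B.1),
$$\mathbb EL_1\le\Delta(\bar h,F)-\bar z+3\varepsilon+2\eta.\tag{B.3}$$

The function $h_i(x,\cdot)$ has oscillation at most 3. Its $q$-mean is at most 3, because $A_i\ge2$. Hence $h_i\le6$ and $g_i\le A_i$. Using $y\le\log_2(1+y)$ on $[0,1]$,
$$\sum\frac{g_i^2}{A_i^2}\le\log_2\frac{A_{m+1}}{A_1}.$$
Since $\mathbb EA_{m+1}(t)=A_1+mz(t)$, (B.2) and Jensen's inequality yield
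$$\int\bar h(x,t)^2F(dx)\le36\varepsilon^2\log_2\big(1+\sqrt m\,z(t)/2\big).$$
Setting $\bar h$ to zero on $\{t:z(t)>6\}$ changes $\Delta$ by at most $6q\{z>6\}\le\bar z$. So (B.3) gives
$$\mathbb EL_1\le\omega_1\Big(6\varepsilon\sqrt{\log_2(1+3\sqrt m)}\Big)+3\varepsilon+2\eta.$$
Lemma A.2(i) puts this in the stated form. In both parts, finish by averaging over $Z^n$. □

## Appendix C. Proofs of Theorem 4.2 and Corollary 4.3

We use Kantorovich duality for continuous $w$ on compact spaces (Villani, 2009, Theorems 4.1 and 5.10). For every $F$ there are an optimal coupling and continuous functions $u,v$ such that
$$S(x,t):=u(x)+v(t)-w(x,t)\ge0,\qquad\int u\,dF+\int v\,dq=W^*(F).\tag{C.1}$$
We may take $v(t)=\max_x\{w(x,t)-u(x)\}$, so that $v$ has oscillation at most one.

**Lemma C.1.** *Under Assumption 4.1, for every $F$ and $\ell\in(0,1]$, some coupling has a density $g$ with $\iint g^2\,dF\,dq\le C_{d,\Lambda}\ell^{-d}$ and welfare at least $W^*(F)-d\ell^2/8$. Under part (i) alone, the same holds with $\Lambda\sqrt d\,\ell$ in place of $d\ell^2/8$.*

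*Proof.* Let $(X,T)$ follow an optimal coupling, and let $J$ be a function of $(X,T)$ taking $N$ values with probabilities $p_j>0$. Given $J$, draw an independent copy $(X',T')$. The law of $(X,T')$ is a coupling with density $g=\sum_jp_jf_j(x)k_j(t)$. Here $f_j$ and $k_j$ are the conditional densities of $X$ and $T$ relative to $F$ and $q$. Since $\sum p_jf_j=1$ and $p_jk_j\le1$, Jensen's inequality gives
$$\iint g^2\,dF\,dq\le\sum_jp_j\int k_j^2\,dq\le N.$$

Under part (i) alone, let $J$ be the grid cube of side $\ell$ containing $T$. Then $|T-T'|\le\sqrt d\,\ell$, which proves the second claim.

Under both parts, let $\tilde w=w+\Lambda|t|^2/2$. Choose measurably a subgradient $Q$ of $\tilde w(X,\cdot)$ at $T$ with $|Q|\le\Lambda(1+\sqrt d)$. Let $J$ be the grid cube containing $T+Q$. Since $T$ and $T'$ have the same law, the welfare lost is
$$\mathbb E[\tilde w(X,T)-\tilde w(X,T')]\le\mathbb E\,Q\cdot(T-T')=\tfrac12\mathbb E\,(Q-Q')\cdot(T-T').$$
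The last expression is at most $\frac18\mathbb E|(T+Q)-(T'+Q')|^2\le d\ell^2/8$. □

The next lemma is a form of the quadratic detachment argument of Carlier et al. (2023).

**Lemma C.2.** *Under Assumption 4.2, for $S$ as in (C.1) and $\ell\in(0,1]$, the set $\{S\le\ell^2\}\cap(U_X\times U_T)$ meets at most $C\ell^{-d}$ cubes of a grid of side $\ell$ in $\mathbb R^{2d}$.*

*Proof.* Cover $U_X\times U_T$ by finitely many products of cubes, on each of which $\|M^{-1}\nabla^2_{xt}w-I\|\le\frac12$ for a fixed invertible $M$. Take two points of $\{S\le\ell^2\}$ in one such product, and set $\xi=M^\top(x-x')$ and $\zeta=t-t'$. Since $S(x,t')$ and $S(x',t)$ are nonnegative,
$$-2\ell^2\le w(x,t)+w(x',t')-w(x,t')-w(x',t)\le\xi\cdot\zeta+\tfrac12|\xi||\zeta|.$$
Hence $|\xi+\zeta|^2\ge\frac12(|\xi|^2+|\zeta|^2)-4\ell^2$. Group the points by the $\ell$-cube containing $M^\top x+t$. There are $O(\ell^{-d})$ groups, each of diameter $O(\ell)$. □

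*Upper bounds.* If a coupling has density $g$ and welfare $W^*(F)-\eta$, Cauchy–Schwarz gives
$$\Delta(h,F)\le\eta+N_2(h,F)\,\|g\|_{L^2(F\otimes q)}.$$
With $K$ treatments, take $J=T$ in the proof of Lemma C.1. This gives $\omega_2(\varepsilon)\le\sqrt K\varepsilon$. In cases (ii) and (iii), take $\ell=\varepsilon^{2/(d+4)}$ and $\ell=\varepsilon^{2/(d+2)}$, respectively. These give $\omega_2(\varepsilon)\le C\varepsilon^{4/(d+4)}$ and $\omega_2(\varepsilon)\le C\varepsilon^{2/(d+2)}$. Now apply Theorem 3.2(i) with $\hat w=w$.

*Lower bounds.* Case (i) follows from Theorem 3.1 and $\omega_1(\varepsilon)\ge\varepsilon$.

For the other cases, take $\eta>0$, $B\subset\mathcal T$ and $h=(\eta-S)_+\mathbf 1_B(t)$. Every coupling satisfies $W^*(F)-\int(w-h)\,d\mu=\int(S+h)\,d\mu$. Therefore
$$\Delta(h,F)\ge\eta\,q(B),\qquad N_1(h,F)^2\le\eta^2\sup_{t\in B}F\{S(\cdot,t)\le\eta\}.\tag{C.2}$$

In case (ii), let $F$ be uniform on $U_X$ and $\eta=\ell^2$. By Lemma C.2, the set $\{S\le\ell^2,\ t\in U_T\}$ has $F\otimes q$ measure at most $C\ell^d$. Markov's inequality gives $B\subset U_T$ with $q(B)\ge q(U_T)/2$, on which $F\{S(\cdot,t)\le\ell^2\}\le C\ell^d$. Take $\ell$ to be a small multiple of $\varepsilon^{2/(d+4)}$. Then (C.2) gives $\omega_1(\varepsilon)\ge c\,\varepsilon^{4/(d+4)}$.

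In case (iii), take $F=q$, $u=1$, $v=0$ and $B=\mathcal T$. Then $F\{S(\cdot,t)\le\eta\}\le C\eta^d$, and (C.2) gives $\omega_1(\varepsilon)\ge c\,\varepsilon^{2/(d+2)}$.

Both bounds dominate $\varepsilon$ as $m\to\infty$, so Theorem 3.1 gives the stated rates for large $m$. Since $R_1$ is nonincreasing, they extend to all $m$. □

*Proof of Corollary 4.3.* The lower bound $cm^{-2/(d+4)}$ holds at one fixed $\theta$, for every $n$. The fixed-weight rule with $a=C_{d,\Lambda}m^{-2/(d+4)}$ has loss $O(m^{-2/(d+4)}+n^{-1/2})$, uniformly in $(\theta,F)$. □

## Appendix D. Proof of Theorem 4.4

Apply Lemma A.1 under $H$ to a policy that is optimal for $F$. Together with symmetry, this gives $|W^*(F)-W^*(H)|\le\|F-H\|_1$. Hence, for every policy,
$$|L_1(\delta,F)-L_1(\delta,H)|\le3\|F-H\|_1.\tag{D.1}$$

### D.1. Upper bound

For $s\le2$, use Theorem 4.2(ii). For $s>2$, take the projection density estimator on piecewise polynomials of degree less than $s$, over a grid of side $\ell\asymp m^{-1/(2s+d)}$. Its squared bias is $O(\ell^{2s})$ and its integrated variance is $O(1/(m\ell^d))$.

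From a fixed countable $L^1$-dense set of densities, choose one whose distance to this estimator is within $1/m$ of the infimum. Use a fixed optimal policy for that density. By (D.1), the expected loss is $O(m^{-s/(2s+d)})$.

### D.2. Lower bound

Let $F_0$, with density $f_0$, be the center of $\mathcal B$, and let $M_0=\max f_0$. Put
$$\ell=1/\lceil m^{1/(2\bar s+d)}\rceil,\qquad\eta=c\,\ell^{\bar s},$$
where $c>0$ is small. The constants $C$ and $K$ below do not depend on $c$.

Partition $\mathcal X$ into cubes $B_j$ and $\mathcal T$ into cubes $T_k$, all of side $\ell$. Choose a smooth $\psi$, compactly supported in $(0,1)^d$, with $0\le\psi\le1$ and $\int\psi\ge1-1/(8M_0)$. Let $\psi_j$ be its rescaling to $B_j$, and let $\varphi_j=\psi_j-\int\psi_j$. For independent uniform signs $\sigma_j$, set
$$f_\sigma=f_0+\eta\sum_j\sigma_j\varphi_j.$$
For small $c$, all these densities lie in $\mathcal B$ and satisfy $f_0/2\le f_\sigma\le2f_0$.

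Let $r$ be a rule's expected loss averaged over $\sigma$, and write $\delta$ for its output. We may assume $r\le\ell^2/16$, since otherwise the bound already holds.

*Step 1: optimal welfare changes little.* Apply Lemma C.1 to $F_0$ with mesh $\ell/(2\sqrt d)$. The resulting policy $g$ loses at most $\ell^2/32$ under $F_0$ and has $\iint g^2\,dx\,dq\le C\ell^{-d}$. With $\bar g(t)=\int g(x,t)\,dx$, independence of the signs gives
$$\mathbb EI_1(g,F_\sigma)\le\eta\int\Big[\sum_j\Big(\int\psi_j(g-\bar g)\,dx\Big)^2\Big]^{1/2}dq\le\eta\,\ell^{d/2}\Big(\iint g^2\,dx\,dq\Big)^{1/2}\le C\eta.$$
Since $\eta\le c\ell^2$ and $\mathbb EF_\sigma=F_0$, Lemma A.1 gives $\mathbb EW^*(F_\sigma)\ge W^*(F_0)-\ell^2/16$ for small $c$.

*Step 2: most treatment cells draw on few covariate cells.* Take $S$ from (C.1) for $F_0$, and let $\pi=\mathbb E[F_\sigma(dx)\,\delta(dt|x)]$. The first marginal of $\pi$ is $F_0$, and
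$$\int S\,d\pi\le W^*(F_0)+\mathbb E\big[I_1(\delta,F_\sigma)-W(\delta,F_\sigma)\big]\le\frac{\ell^2}{16}+r\le\frac{\ell^2}8.$$
Thus $\pi\{S>\ell^2\}\le1/8$.

Join $j$ to $k$ if $B_j\times T_k$ meets $\{S\le\ell^2\}$. By Lemma C.2, there are at most $C\ell^{-d}$ edges. For a large constant $K$, the cubes $T_k$ of degree above $K$ have total $q$-mass at most $1/8$. Their $\pi$-mass is then at most $1/8+r\le3/16$.

Let $\mathcal E$ be the set of edges at the remaining cubes. Since $\int(1-\sum\psi_j)\,d\pi\le1/8$,
$$\sum_{(j,k)\in\mathcal E}\int_{B_j\times T_k}\psi_j\,d\pi\ge1-\frac18-\frac3{16}-\frac18>\frac12.$$
Put $p_{jk}=\int\psi_j(x)\,\delta(T_k|x)\,dx$. Since $f_\sigma\le2M_0$,
$$\mathbb E\sum_{(j,k)\in\mathcal E}p_{jk}\ge\frac1{4M_0}.\tag{D.2}$$

*Step 3: Assouad's argument.* Let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. Define
$$b_k(\sigma)=|\delta F_\sigma(T_k)-q(T_k)|,\qquad y_{jk}=\big(p_{jk}-\ell^d\,\delta F_0(T_k)\big)_+\in[0,\ell^d].$$
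For every policy,
$$b_k(\sigma)+b_k(\sigma^j)\ge2\eta\Big|\int\varphi_j(x)\,\delta(T_k|x)\,dx\Big|\ge2\eta\,y_{jk}.$$

The sample laws under $\sigma$ and $\sigma^j$ have Kullback–Leibler divergence at most $Cm\eta^2\ell^d\le Cc^2$. Their total variation distance is therefore at most $Cc$. Integrating the last display against their minimum and averaging over $\sigma$ gives
$$\mathbb E\,b_k(\sigma)\ge\eta\big(\mathbb Ey_{jk}-Cc\,\ell^d\big).$$
Sum over $\mathcal E$, in which each $k$ appears at most $K$ times. By (D.2) and Proposition 2.1,
$$2Kr\ge K\,\mathbb EI_1(\delta,F_\sigma)\ge\eta\Big(\frac1{4M_0}-K\ell^d-Cc\Big).$$
For small $c$ and large $m$, the bracket is at least $1/(8M_0)$. Hence $r$ is at least a constant times $m^{-\bar s/(2\bar s+d)}$. Monotonicity of the minimax loss extends this to all $m$.

### D.3. Fixed distributions

Fix a sequence of rules. The loss $L_1$ is bounded and satisfies (D.1), so for each $m$ its expectation is continuous in $F\in\mathcal F_s$. For each integer $N$, the set
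$$\{F\in\mathcal F_s:\ \mathbb EL_1\le Nm^{-\gamma}\text{ for all }m\}$$
is therefore closed. By the lower bound, it contains no ball. The union of these sets over $N$ is meagre. □
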